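# The Worst-case Total Curvature of the Central Trajectory for Matrices with Few Distinct Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakihara, Ohara and Tsuchiya showed that the central trajectory of a linear program with an $m\times n$ 0-1 coefficient matrix has total curvature $O(n^{4.5}m)$, for all right-hand sides and costs. We determine how far this bound can be improved as a function of $n$, and what replaces it when further values are allowed in the matrix. We use the logarithmic barrier and assume that the primal and the dual are strictly feasible. Fix $d\ge0$. We construct linear programs with $n$ variables and matrix entries in a set $\{0,1,\tau_1,\dots,\tau_d\}$, depending on $n$, whose total curvature is $\Omega(n^{d+5/2}/\log^{3/2}n)$. We then prove the upper bound $O(n^{5/2}m^d\log^3n)$ for all matrices with entries in $\{0,\pm1,\pm\tau_1,\dots,\pm\tau_d\}$. Its constant depends only on $d$, and not on the real numbers $\tau_i$. Thus, up to logarithmic factors, *the worst-case total curvature is $n^{5/2}$ for 0-1 matrices, and each additional value multiplies it by $n$.* This holds for the primal, the dual and the primal-dual curvature integrals.

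**Key words:** interior-point methods, linear programming, central trajectory, curvature integral, embedding curvature, lower bound, 0-1 matrix

## 1 Introduction

### 1.1 Setting and background

Consider the linear programs

$$\min\ c^{\mathsf T}x\ \text{ s.t. } Ax=b,\ x\ge0,\qquad\quad \max\ b^{\mathsf T}y\ \text{ s.t. } A^{\mathsf T}y+s=c,\ s\ge0. \tag{1}$$

We always assume that $A\in\mathbf R^{m\times n}$ has rank $m\ge1$ and that there are feasible $x>0$ and $s>0$. The central trajectory consists of the feasible pairs $(x(\nu),s(\nu))$, $\nu>0$, with $x_i(\nu)s_i(\nu)=\nu$ for all $i$.

Three integrals measure how much this curve bends. The integral $I_{PD}$ of Sonnevend, Stoer and Zhao [17] gives the asymptotic iteration count of the Mizuno-Todd-Ye algorithm as its neighborhood shrinks [13]. The integrals $I_{\mathcal P}$ and $I_{\mathcal D}$ are defined through the embedding curvatures of information geometry, and play the same role for a primal and a dual algorithm [12]. We take all three over the whole trajectory.

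Kakihara, Ohara and Tsuchiya [12] found a Pythagorean relation among the integrands. With a theorem of Monteiro and Tsuchiya [13], it gives

$$\max\{I_{\mathcal P},I_{\mathcal D}\}\le I_{PD}=O\big(n^{3.5}\log(\bar\chi_A^*+n)\big), \tag{2}$$

where $\bar\chi_A^*$ is a scaling-invariant condition number of $A$. For 0-1 matrices they deduced the bound $O(n^{4.5}m)$, in which no numerical data appear.

Two questions arise. The first is the true order of the total curvature for 0-1 matrices. The second is what happens when the entries take a few more values. Here (2) gives no bound in terms of the dimension. For example, $\bar\chi_A^*$ tends to infinity as $\tau\to1$ for the matrix with rows $(1,0,1,1)$ and $(0,1,1,\tau)$.

### 1.2 Earlier bounds on the central trajectory

The bound (2) goes back to the layered-step algorithm of Vavasis and Ye [18]. Dadush, Huiberts, Natura and Végh [7] reduced the iteration bound for such algorithms to $O(n^{2.5}\log n\log(\bar\chi_A^*+n))$. For 0-1 matrices this is $n^{2.5}m$ up to logarithmic factors. Allamigeon, Dadush, Loho, Natura and Végh [2] replaced the condition number by the straight line complexity of the trajectory. Dadush, Koh, Natura, Olver and Végh [8] bounded that quantity polynomially for matrices with two nonzero entries per column.

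On the side of lower bounds, Deza, Nematollahi and Terlaky [9] bent the trajectory by repeating constraints. Mut and Terlaky [14] used this device to show that the factor $\sqrt n$ in the usual iteration bound is essentially necessary for the Mizuno-Todd-Ye algorithm. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed trajectories with exponentially many turns; see also [3]. The number of distinct matrix entries in [1] grows with the dimension. We know of no published work that determines the order of growth for 0-1 matrices, or for any other fixed number of distinct entries.

### 1.3 Main results

Fix an integer $d\ge0$. Let $\mathcal A_d$ be the class of matrices whose entries lie in $\{0,\pm1,\pm\tau_1,\dots,\pm\tau_d\}$ for some $\tau\in\mathbf R^d$. A matrix whose nonzero entries have $d+1$ distinct absolute values belongs to $\mathcal A_d$ after division by one of them. Throughout, implied constants depend only on $d$, and $n$ is sufficiently large in terms of $d$.

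Let $I$ be any one of $I_{\mathcal P},I_{\mathcal D},I_{PD}$. We prove

$$\Omega\!\left(\frac{n^{d+5/2}}{\log^{3/2}n}\right)\ \le\ \sup I\ \le\ O\big(n^{d+5/2}\log^3n\big), \tag{3}$$

where the supremum is over all problems (1) with $n$ variables and $A\in\mathcal A_d$. The lower bound uses only the entries $0,1,\tau_1,\dots,\tau_d$. For $d=0$, it shows that the estimate $O(n^{4.5}m)$ cannot be improved to $O(n^{\gamma})$ for any $\gamma<5/2$.

Section 2 collects the formulas we need. In Section 3 we construct the examples (Theorem 3.4). They consist of $d+2$ nested oscillations followed by a folding step. One oscillation is stored in $b$ and $c$, one in each $\tau_i$, and one in a chain of doublings. Each contributes a factor of about $n$, and the folding contributes about $\sqrt n$. The same lower bound holds for the number of segments of a polygonal line that follows the trajectory closely.

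In Section 4 we show that the examples are extremal up to logarithmic factors (Theorem 4.9). The main step is to prove that the trajectory is noticeably curved only for $\log\nu$ in a set of measure $O(n^2m^d\log^3n)$. Counting the possible magnitudes of the minors of $A$ would give about $n^2m^{d+1}$. To remove the extra factor $m$, we construct a differential 1-form whose integral is almost the same along all monotone paths. Curved points of the trajectory give small loops around which this form has nonzero integral, and so they cannot be too numerous. Section 5 discusses what remains open.

## 2 Scaled Projections and Curvature Integrals

### 2.1 Scaled projections

We write $\mathbf 1$ for the vector of ones, $\mathbf e_i$ for the unit vectors, and $\circ$ for the componentwise product. Logarithms, exponentials and quotients of vectors are componentwise. The Lebesgue measure of $E\subset\mathbf R$ is $|E|$, and the cardinality of a finite set $Y$ is $\#Y$.

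For a subspace $W\subset\mathbf R^n$ and $\xi\in\mathbf R^n$, let $P^W(\xi)$ be the orthogonal projection onto $e^{-\xi}\circ W$. Then

$$P^W(\xi+a\mathbf 1)=P^W(\xi)\quad(a\in\mathbf R),\qquad P^{W^\perp}(-\xi)=I-P^W(\xi). \tag{4}$$

Put $P=P^{\ker A}$ and $Q=I-P$. With $X=\operatorname{diag}(e^\xi)$, we have $Q=XA^{\mathsf T}(AX^2A^{\mathsf T})^{-1}AX$. Differentiation gives

$$\frac{\partial P_{ii}}{\partial\xi_j}=2P_{ij}^2\qquad(i\ne j). \tag{5}$$

### 2.2 The central trajectory

We use the parameter $\sigma=\log\nu$. Put

$$\xi(\sigma)=\log x(e^\sigma),\qquad \eta(\sigma)=\log s(e^\sigma)=\sigma\mathbf 1-\xi(\sigma).$$

With $P$ and $Q$ evaluated at $\xi(\sigma)$, let

$$u=Q\mathbf 1,\qquad v=P\mathbf 1,\qquad h(\sigma)=\|u\circ v\|_2 .$$

By Proposition 4.2 and the proof of Theorem 4.3 in [12], we have $d\xi/d\sigma=v$ and

$$I_{PD}=\int_{\mathbf R}h^{1/2}d\sigma,\quad I_{\mathcal P}=\int_{\mathbf R}\|Q(v\circ v)\|_2^{1/2}d\sigma,\quad I_{\mathcal D}=\int_{\mathbf R}\|P(u\circ u)\|_2^{1/2}d\sigma. \tag{6}$$

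These formulas may be taken as definitions. Since $Q(v\circ v)=-Q(u\circ v)$ and $P(u\circ u)=-P(u\circ v)$, both $I_{\mathcal P}$ and $I_{\mathcal D}$ are at most $I_{PD}$.

The following facts are standard. Part (b) is the near-monotonicity of Vavasis and Ye [18].

**Lemma 2.1.**

(a) *Every feasible $\hat x$ satisfies $\sum_i\hat x_i/x_i(\nu)=n+c^{\mathsf T}(\hat x-x(\nu))/\nu$.*

(b) *For all $\sigma,\sigma'$ and $i$, we have $\xi_i(\sigma')-\xi_i(\sigma)\ge\min\{0,\sigma'-\sigma\}-\log(2n)$.*

(c) *We have $h\le n/2$. If $h>0$, some index $i$ has $u_i,v_i\ge h/(2n)$.*

*Proof.* (a) The sum equals $\hat x^{\mathsf T}s(\nu)/\nu$, and $(\hat x-x(\nu))^{\mathsf T}(s(\nu)-c)=0$.

(b) Let $\nu'\le\nu$. The vectors $x(\nu)-x(\nu')$ and $s(\nu)-s(\nu')$ are orthogonal, so

$$\sum_i\left(\frac{x_i(\nu')}{x_i(\nu)}+\frac{s_i(\nu')}{s_i(\nu)}\right)=n\left(1+\frac{\nu'}\nu\right)\le2n .$$

Thus $\xi_i$ and $\eta_i=\sigma-\xi_i$ are both nondecreasing up to an error $\log(2n)$. This is the claim.

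(c) We have $\sum_iu_iv_i=0$, and hence $h\le2\sum_i\max\{u_iv_i,0\}$. Since $u_i+v_i=1$, each product is at most $1/4$, and a positive product is at most each of its factors. ∎

## 3 Trajectories with Large Total Curvature

### 3.1 Oscillation forces curvature

**Lemma 3.1.** *Suppose that $x_1+x_2=x_3$ on the primal feasible region, and let $\theta=x_1/x_3$ along the trajectory. Then $I_{\mathcal P}\ge\int|d\theta/d\sigma|\,d\sigma$.*

*Proof.* The vector $(1,1,-1,0,\dots,0)$ is in the row space of $A$. So $z=(\theta,1-\theta,-1,0,\dots,0)$ is in the range of $Q$. From $z^{\mathsf T}v=0$ we obtain $v_3=\theta v_1+(1-\theta)v_2$. Therefore

$$\frac{d\theta}{d\sigma}=\theta(1-\theta)(v_1-v_2),\qquad z^{\mathsf T}(v\circ v)=\theta(1-\theta)(v_1-v_2)^2\ge4\left(\frac{d\theta}{d\sigma}\right)^2 .$$

Since $z^{\mathsf T}(v\circ v)\le\sqrt2\,\|Q(v\circ v)\|_2$, the lemma follows from (6). ∎

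### 3.2 The construction

The first part of the construction iterates a monotone map of two variables, as in [1]. Here each map oscillates about $n$ times while using only one new number. The second part uses the tent-map expansion of the parabola (Yarotsky [19]; compare Ben-Tal and Nemirovski [6]), together with repetition as in [9].

Put

$$D=d+2,\qquad p=\left\lfloor\frac n{64D}\right\rfloor,\qquad q=\lceil\log_2(6n^2)\rceil,\qquad K=\left\lfloor\frac n{12}\right\rfloor .$$

Let $r$ be the largest integer with $90r4^r\le K$, so that $2^r=\Theta(\sqrt{n/\log n})$. Define

$$p_1=\dots=p_{D-1}=p,\quad p_D=\lfloor p/q\rfloor,\qquad \rho_D=2^q,\quad \rho_k=2\rho_{k+1}^{2p_{k+1}}\ \ (k<D).$$

All variables below are nonnegative.

**[Oscillating part]** We minimize $\sum_{j=0}^{p}\rho_1^jw_j$. Stage 1 has the following constraints, for $0\le j\le p_1$:

$$y_1\le\rho_1^j+w_j\ \ (j\text{ even}),\qquad z_1\le\rho_1^j+w_j\ \ (j\text{ odd}).$$

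Stage $k$, where $2\le k\le D$, has the following constraints, for $0\le j\le p_k$:

$$y_k\le\rho_k^jy_{k-1}+\rho_k^{-j}z_{k-1}\ \ (j\text{ even}),\qquad z_k\le\rho_k^jy_{k-1}+\rho_k^{-j}z_{k-1}\ \ (j\text{ odd}).$$

**[Folding part]** Write $a_0=y_D$ and $a_0'=z_D$, and introduce $\bar a=a_0+a_0'$. For $1\le i\le r$, impose

$$a_i+a_i'=\bar a,\qquad a_i\le2a_{i-1},\qquad a_i\le2a_{i-1}',\qquad f_{i-1}=a_{i-1}+f_i/4,$$

where $f_r$ means $a_r$. Thus $f_0=\sum_{i=0}^r4^{-i}a_i$. Finally, add $K$ variables, each constrained to equal $f_0$.

**[Standard form]** Every inequality receives a slack variable. The number $\rho_1$ occurs only in $b$ and $c$.

For $2\le k\le D-1$, the quantities $\rho_k^jy_{k-1}$ and $\rho_k^{-j}z_{k-1}$ become variables, linked by equations of the form $\rho_kx-x'=0$. We put $\tau_{k-1}=\rho_k$.

The remaining multipliers are powers of 2. A doubling $x''=2x$ is written as $x'=x$, $x''=x+x'$. A halving $x''=x/2$ is written as $x'=x''$, $x'+x''=x$. Each uses two new variables, and stage $D$ uses $2qp_D$ such operations.

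The resulting matrix has entries in $\{0,\pm1,\tau_1,\dots,\tau_d\}$. Each stage has at most $8p$ variables, and the folding part has $13r+1+K$. So the total number $n_0$ of variables is at most $n/4$.

There is one equation for each variable other than $w_j,y_k,z_k,a_1,\dots,a_r$, and the equations determine these other variables. So the matrix has full row rank. A strictly feasible point is obtained by taking $w>0$ and then choosing $y_k,z_k,a_i$ successively small and positive. The level sets of the objective are bounded, so the dual is strictly feasible too. The optimal value is 0.

### 3.3 Analysis of the trajectory

Put $M=p_1\cdots p_D=\Theta(n^{d+2}/\log n)$.

**Lemma 3.2.** *There are $M$ nonoverlapping intervals of $\nu$ such that, on the central trajectory, $a_0/\bar a\le1/4$ at one end of each interval and $a_0/\bar a\ge3/4$ at the other.*

*Proof.* For $\gamma>0$, let $(Y_0,Z_0)=(1,\gamma)$. Let $Y_k$ and $Z_k$ be the minima of

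$$\rho_k^jY_{k-1}+\rho_k^{-j}Z_{k-1}\qquad(0\le j\le p_k) \tag{7}$$

over even and odd $j$, respectively. These are positive continuous functions of $\gamma$.

Call an interval of $\gamma$ a *$k$-sweep* if $Z_k/Y_k\ge\rho_k/2$ at one end and $Z_k/Y_k\le2/\rho_k$ at the other. Suppose that $Z_{k-1}/Y_{k-1}=\rho_k^{2i}$ for an integer $0\le i\le p_k$. Then (7) equals

$$\sqrt{Y_{k-1}Z_{k-1}}\,(\rho_k^{j-i}+\rho_k^{i-j}).$$

Hence $Z_k/Y_k\ge\rho_k/2$ if $i$ is even, and $Z_k/Y_k\le2/\rho_k$ if $i$ is odd.

This gives $p_1$ nonoverlapping 1-sweeps. For $k\ge2$, we have $\rho_{k-1}/2=\rho_k^{2p_k}$ and $2/\rho_{k-1}\le1$. By the intermediate value theorem, every $(k-1)$-sweep contains $p_k$ nonoverlapping $k$-sweeps. So there are $M$ nonoverlapping $D$-sweeps.

Now consider the central point with $\nu=\gamma/n_0$. Its objective value is at most $\gamma$. Thus $w_j\le\rho_1^{-j}\gamma$, and by induction $y_D\le Y_D$ and $z_D\le Z_D$.

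Conversely, the choices $w_j=\rho_1^{-j}\gamma$, $y_k=Y_k$, $z_k=Z_k$ and $a_1=\dots=a_r=0$ define a feasible point of cost $(p+1)\gamma$. By Lemma 2.1(a), both $Y_D/y_D$ and $Z_D/z_D$ are at most $(p+2)n_0\le n^2$.

So $z_D/y_D$ is within a factor $n^2$ of $Z_D/Y_D$. Since $\rho_D/2\ge3n^2$, it is at least 3 at one end of a $D$-sweep and at most $1/3$ at the other. ∎

Let $\Lambda(a)=2\min\{a,1-a\}$ be the tent map on $[0,1]$, and let $\Lambda^k$ be its $k$-th iterate.

**Lemma 3.3.** *Every point of the central trajectory satisfies $|a_r/\bar a-\Lambda^r(a_0/\bar a)|\le1/5$.*

*Proof.* We measure the folding variables in units of $\bar a$. Define a feasible point $\hat x$ by keeping the oscillating part and replacing each $a_i$ by $\Lambda^i(a_0)$. Its cost is unchanged.

In Lemma 2.1(a), every unchanged variable contributes 1 to the sum. Hence $K\hat f_0/f_0\le K+13r$. As $f_0\le4/3$, we obtain

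$$\hat f_0-f_0\le18r/K\le4^{-r}/5 .$$

Put $\delta_i=\Lambda(a_{i-1})-a_i\ge0$ and $G_i=\sum_{k=0}^{r-i}4^{-k}\Lambda^k$. The map $\Lambda^k$ is $2^k$-Lipschitz. So every slope of $G_i$ is at least $1-\sum_{k=1}^{r-i}2^{-k}=2^{i-r}$. The identity $G_{i-1}(a)=a+G_i(\Lambda(a))/4$ gives a telescoping sum:

$$\hat f_0-f_0=\sum_{i=1}^r4^{-i}\big[G_i(\Lambda(a_{i-1}))-G_i(a_i)\big]\ge4^{-r}\sum_{i=1}^r2^{r-i}\delta_i\ge4^{-r}\,|\Lambda^r(a_0)-a_r| .$$

The lemma follows. ∎

**Theorem 3.4.** (Lower bound) *Fix $d\ge0$ and let $n$ be sufficiently large. There are problems (1) with $n$ variables and matrix entries in a set $\{0,1,\tau_1,\dots,\tau_d\}$, and an integer $N=\Omega(n^{d+5/2}/\log^{3/2}n)$, with the following properties.*

(a) *For one such problem, $I_{PD}\ge I_{\mathcal P}\ge N/2$. Moreover, the ratio of two fixed primal coordinates is alternately at least 3 and at most $1/3$ at $N+1$ successive points of the trajectory.*

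(b) *For another such problem, $I_{\mathcal D}\ge N/4$.*

*Proof.* (a) In each interval of Lemma 3.2, the ratio $a_0/\bar a$ passes through the $2^{r-1}+1$ multiples of $2^{-r}$ in $[1/4,3/4]$. At these points $\Lambda^r$ is alternately 0 and 1. Put $N=2^{r-1}M$. By Lemma 3.3, there are $N+1$ successive points at which $a_r/\bar a$ is alternately at most $1/5$ and at least $4/5$.

It remains to remove the entries $-1$. Write $A=A^+-A^-$ in positive and negative parts. For large $U$, replace $Ax=b$ by

$$A^+x+A^-x'=b+UA^-\mathbf 1,\qquad x+x'=U\mathbf 1,\qquad x'\ge0 .$$

The new matrix has full row rank and the required entries. Up to a constant, the barrier changes by $-\sum_i\log(1-x_i/U)$.

Apply the implicit function theorem with the parameter $1/U$. It shows that the new problem has central points, and that their $x$-parts converge to the old ones as $U\to\infty$. For large $U$, the ratio $a_r/\bar a$ is therefore alternately at most $1/4$ and at least $3/4$ at our $N+1$ parameters. Lemma 3.1, applied to $a_r+a_r'=\bar a$, gives $I_{\mathcal P}\ge N/2$. The two coordinates in the statement are $a_r$ and $a_r'$.

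(b) Let $(A,b,c)$ now denote the problem just obtained, which has at most $n/2$ variables. Write its dual in standard form by substituting $y=y'-U'\mathbf 1$ with $y'\ge0$. The new matrix is $[A^{\mathsf T}\ I]$, which has at most $n$ columns.

The barrier in $y$ gains the term $-\sum_i\log(1+y_i/U')$. So, as above, the central points $(y,s)$ converge to $(y(\nu),s(\nu))$ as $U'\to\infty$. The scaled kernel

$$\{(z/y',\,-A^{\mathsf T}z/s):z\in\mathbf R^m\}$$

converges to $\{0\}\times\operatorname{range}Q$. By (6), the integrand of the new $I_{\mathcal D}$ converges pointwise to that of the old $I_{\mathcal P}$. Fatou's lemma gives the claim for large $U'$.

In both cases we reach exactly $n$ variables by adding variables fixed at 1. This does not change the integrals. ∎

**Remark.** Suppose a polygonal line passes in order through points that are within a factor $3/2$, coordinatewise, of the $N+1$ points in (a). Then the linear function $a_r-a_r'$ changes sign $N$ times along it. So the line has at least $N$ segments. This conclusion does not require the neighborhood to shrink.

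## 4 A Matching Upper Bound

Let $A\in\mathcal A_d$. We regard $A$ as the value at $\tau$ of a matrix $A(T)$ with entries $0,\pm1,\pm T_1,\dots,\pm T_d$. Until the proof of Theorem 4.9, we assume that $\tau_1,\dots,\tau_d$ are algebraically independent over $\mathbf Q$.

### 4.1 Magnitudes of polynomial values

Put $\ell=(d+3)\log n$, so that $e^\ell$ is an integer. Let $N_p=\binom{p+d}{d}$ be the number of monomials of degree at most $p$. For $p\ge1$ we have $N_p=\Theta(p^d)$. We also have

$$(p+1)(N_{p+1}-N_p)=dN_p\quad(p\ge0),\qquad npN_p\ell\le e^\ell\quad(1\le p\le20n). \tag{8}$$

Let $\|f\|_1$ be the sum of the absolute values of the coefficients of a polynomial $f$. For integers $p\ge1$, define

$$S_p=\{\log|f(\tau)|:\ 0\ne f\in\mathbf Z[T_1,\dots,T_d],\ \deg f\le p,\ \|f\|_1\le e^{p\ell}\},$$

$$C_p=S_p+[-\ell,\ell],\qquad B_p=S_p-S_p+[-p\ell,p\ell].$$

These sets increase with $p$, and $B_p$ is symmetric. Since $0\in S_p$ and $S_p+S_q\subset S_{p+q}$, we have

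$$[-p\ell,p\ell]\subset B_p,\qquad B_p+B_q\subset B_{p+q},\qquad C_p-C_p\subset B_{p+1}. \tag{9}$$

If $\Delta$ is a nonzero $m\times m$ minor of $A$, then $\log|\Delta|\in S_m$, because $m!\le e^{m\ell}$.

Integer combinations of a few real numbers have few orders of magnitude. This principle appears in a lemma of Goemans reported by Radzik [15], and is related to the work of Frank and Tardos [11]. We need a version whose leading term is exactly $pN_p\ell$.

**Lemma 4.1.** *For $1\le p\le20n$, we have $|C_p|\le(p+6)N_p\ell$.*

*Proof.* Let $r_1=\min S_p$, and let $r_{i+1}$ be the least element of $S_p$ that is at least $r_i+2\ell$. Suppose this process ends with $r_k$. Put $g_i=\min\{4\ell,r_{i+1}-r_i\}$ for $i<k$, and $g_k=4\ell$. The intervals $[r_i-\ell,r_i+3\ell]$ cover $C_p$, so $|C_p|\le\sum_ig_i$.

Choose polynomials $f_i$ as in the definition of $S_p$ with $f_i(\tau)=e^{r_i}$. Put $M_i=\lfloor e^{g_i}\rfloor$ and $k'=\min\{k,\lfloor e^\ell/3\rfloor\}$. Since $M_if_i(\tau)\le f_{i+1}(\tau)$, the polynomials

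$$\sum_{i\le k'}c_if_i,\qquad c_i\in\{0,\dots,M_i-1\},$$

have distinct values at $\tau$. Each of their $N_p$ coefficients takes at most $3k'e^{(p+4)\ell}\le e^{(p+5)\ell}$ values. As $\log M_i\ge g_i-2e^{-2\ell}$, we obtain

$$2\ell k'\le\sum_{i\le k'}g_i\le(p+5)N_p\ell+1 .$$

In particular, $k'=O(n^{d+1})$ is smaller than $\lfloor e^\ell/3\rfloor$. So $k'=k$, and the lemma follows. ∎

### 4.2 A form that is almost independent of the path

A *monotone path* is a piecewise linear map $\zeta:\mathbf R\to\mathbf R^n$ whose coordinates are all nondecreasing and run from $-\infty$ to $+\infty$.

Fix $1\le p\le20n$. Call a nonempty finite set $Y\subset\mathbf R^n$ *admissible for a subspace $W$* if:

- $Y-Y\subset W$;
- $\log\#Y\le e^\ell$;
- $\log|y_i-y_i'|\in S_p$ whenever $y,y'\in Y$ and $y_i\ne y_i'$.

The next lemma bounds the size of such a set by a line integral. The positivity argument in its proof is the one used by Banaszczyk [5] for Gaussian sums over lattices.

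**Lemma 4.2.** *If $Y$ is admissible for $W$, then every monotone path $\zeta$ satisfies*

$$\log\#Y\le1+\int\sum_iP^W_{ii}(\zeta)\,1_{C_p}(\zeta_i)\,d\zeta_i .$$

*Proof.* For a pair $(y,y')\in Y^2$, write $z=e^{-\xi}\circ(y-y')$. Define

$$\Phi(\xi)=\log\sum_{y,y'}e^{-\|z\|^2/2},\qquad\text{so that}\qquad \frac{\partial\Phi}{\partial\xi_i}=\frac{\sum_{y,y'}z_i^2e^{-\|z\|^2/2}}{\sum_{y,y'}e^{-\|z\|^2/2}} .$$

Along $\zeta$, the function $\Phi$ increases from $\log\#Y$ to $2\log\#Y$. We bound its derivatives in two ways.

First, let $g$ be a standard Gaussian vector in the subspace $e^{-\xi}\circ W$. For $z$ in this subspace,

$$\mathbf E\big[g_i^2e^{\sqrt{-1}\,g^{\mathsf T}z}\big]=(P^W_{ii}(\xi)-z_i^2)\,e^{-\|z\|^2/2}.$$

The sum of the left side over all pairs is

$$\mathbf E\Big[g_i^2\,\Big|\sum_{y\in Y}e^{\sqrt{-1}\,g^{\mathsf T}(e^{-\xi}\circ y)}\Big|^2\Big]\ge0 .$$

Hence $\partial\Phi/\partial\xi_i\le P^W_{ii}(\xi)$.

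Second, suppose that $\xi_i$ has distance $\rho>\ell$ from $S_p$. Then every $|z_i|$ is at most $e^{-\rho}$ or at least $e^\rho$. In the latter case,

$$z_i^2e^{-\|z\|^2/2}\le z_i^{-2}e^{-z_i^2/4}\le e^{-2\rho}/\#Y .$$

There are $(\#Y)^2$ pairs, and the denominator is at least $\#Y$. So $\partial\Phi/\partial\xi_i\le2e^{-2\rho}$.

Use the first bound when $\zeta_i\in C_p$ and the second otherwise. By Lemma 4.1, the components of $C_p$ have at most $(p+6)N_p$ endpoints. The second bound therefore contributes at most $n(p+6)N_pe^{-2\ell}\le1$ in total. ∎

**Lemma 4.3.** *There are admissible sets $Y$ for $\ker A$ and $Y^*$ for $\operatorname{Im}A^{\mathsf T}$ with*

$$\log\#Y\ge n(p-1)N_p\ell-mpN_{p+1}\ell,\qquad \log\#Y^*=m(p-1)N_{p-1}\ell .$$

*Proof.* Put $H=e^{(p-1)\ell}$. For $Y$ we use the pigeonhole argument of Siegel's lemma. There are $H^{nN_p}$ vectors $f$ of $n$ polynomials with degree at most $p$ and coefficients in $\{0,\dots,H-1\}$. The product $A(T)f$ takes at most

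$$(2nH+1)^{mN_{p+1}}\le e^{mpN_{p+1}\ell}$$

values. Let $Y$ consist of the vectors $f(\tau)$ with $f$ in a largest fiber.

Let $Y^*$ consist of the vectors $A^{\mathsf T}f(\tau)$, where $f$ is a vector of $m$ polynomials with degree at most $p-1$ and coefficients in $\{0,\dots,H-1\}$.

Evaluation at $\tau$ and multiplication by $A^{\mathsf T}$ are injective, which gives the cardinalities. In both sets, a coordinate of a difference is the value of an integer polynomial of degree at most $p$ and norm at most $nN_pH$. Admissibility follows from (8). ∎

These two lemmas also determine the growth of our sets. The second part of the next proof is Ruzsa's triangle inequality [16].

**Lemma 4.4.** *We have $|C_p|=\Theta(p^{d+1}\ell)$ for $1\le p\le20n$, and $|B_p|=O(p^{d+1}\ell)$ for $1\le p\le5n$.*

*Proof.* Apply Lemma 4.2 to $Y^*$ and the path $\zeta(t)=t\mathbf 1$. The projection is constant along this path and has trace $m$. So $|C_p|\ge(p-1)N_{p-1}\ell-1$. Together with $|C_p|\ge2\ell$ and Lemma 4.1, this proves the first statement.

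The set $S_p$ contains $\log k$ for all integers $1\le k\le e^{p\ell}$. Hence every $r\in B_p$ has the form $r_1-r_2+\delta$ with $r_1,r_2\in S_{2p}$ and $|\delta|\le1$. The set $r_1+S_{2p}+[-\ell/2,\ell/2]$ has measure at least $|C_{2p}|/2$ and is contained in $C_{4p}\cap(C_{4p}+r)$. Integration over $r\in B_p$ gives $|B_p|\,|C_{2p}|/2\le|C_{4p}|^2$. ∎

Define

$$\varphi_p(r)=\frac{|C_p\cap(C_p+r)|}{|C_p|},\qquad \omega_p=\sum_{i=1}^nP_{ii}(\xi)\,\varphi_p(\xi_i)\,d\xi_i .$$

The function $\varphi_p$ is continuous, even and nonnegative. It vanishes outside $B_{p+1}$, and its integral is $|C_p|$.

**Proposition 4.5.** *Let $1\le p\le20n$ and $\varepsilon_p=(d+8)nN_p\ell$. Every monotone path $\zeta$ satisfies*

$$\left|\int_\zeta\omega_p-(n-m)|C_p|\right|\le\varepsilon_p .$$

*Proof.* By (8), the sets of Lemma 4.3 satisfy

$$\log\#Y\ge(n-m)pN_p\ell-(d+1)nN_p\ell,\qquad \log\#Y^*\ge mpN_p\ell-(d+1)nN_p\ell .$$

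By Lemma 4.1, $pN_p\ell\ge|C_p|-6N_p\ell$.

Let $a\in\mathbf R$. Apply Lemma 4.2 to $Y$ with the path $\zeta+a\mathbf 1$, and to $Y^*$ with the path $t\mapsto a\mathbf 1-\zeta(-t)$. Using (4), we get

$$\int\sum_iP_{ii}(\zeta)\,1_{C_p}(a+\zeta_i)\,d\zeta_i\ge(n-m)|C_p|-\varepsilon_p,$$

$$\int\sum_i(1-P_{ii}(\zeta))\,1_{C_p}(a-\zeta_i)\,d\zeta_i\ge m|C_p|-\varepsilon_p .$$

Average both inequalities over $a\in C_p$. Because $\varphi_p$ is even, both indicator functions become $\varphi_p(\zeta_i)$. The first inequality is then the required lower bound. The second is the upper bound, since $\int\sum_i\varphi_p(\zeta_i)\,d\zeta_i=n|C_p|$. ∎

### 4.3 Curved points of the trajectory

By (5), the failure of $\omega_p$ to be closed is governed by the off-diagonal entries of $P$. We first show that a small off-diagonal entry can be made large by a moderate change of scaling.

**Lemma 4.6.** *Let $0<\delta\le1$ and $\Gamma=2n^2/\delta$. Suppose that $i\ne j$ and $|P_{ij}(\xi)|\ge\delta$.*

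(a) *We have $\xi_i-\xi_j\in S_m-S_m+[-\log\Gamma,\log\Gamma]$.*

(b) *There is $\xi'$ with $\xi_i'=\xi_i$, $|\xi_j'-\xi_j|\le\log\Gamma$ and $\|\xi'-\xi\|_\infty\le3\log\Gamma$, such that $|P_{ij}|\ge1/4$ on the square $\xi'+[0,1]\mathbf e_i+[0,1]\mathbf e_j$.*

*Proof.* Let $\bar A=A\operatorname{diag}(e^\xi)$. Choose a basis $J$ at random with probability $\pi_J=\det(\bar A_J)^2/\det(\bar A\bar A^{\mathsf T})$. Let $R=\bar A_J^{-1}\bar A$, with rows indexed by $J$, and set $R_{kl}=0$ for $k\notin J$.

Cramer's rule and the Cauchy-Binet formula give the classical identity $\mathbf E R=Q(\xi)$; see [10]. For $k\in J$ and $l\notin J$, Cramer's rule also gives $\pi_JR_{kl}^2=\pi_{J-k+l}$. Hence, as in [4],

$$\mathbf E\|R\|_F^2\le m+m(n-m)\le n^2 .$$

Since $\mathbf E|R_{ij}|\ge\delta$, some basis satisfies

$$|R_{ij}|\ge\frac\delta2+\frac{\delta}{2n^2}\|R\|_F^2 .$$

For this basis, $i\in J$, $j\notin J$, and $1/\Gamma\le|R_{ij}|\le\|R\|_F\le\Gamma$. Part (a) follows from

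$$|R_{ij}|=e^{\xi_j-\xi_i}\,|\det A_{J-i+j}/\det A_J| .$$

For (b), put $\xi'_i=\xi_i$ and $\xi_j'=\xi_j-\log|R_{ij}|$. Raise the other basic coordinates by $3\log\Gamma$, and lower the other nonbasic coordinates by $3\log\Gamma$.

A change of $\xi$ by $\Delta$ multiplies $R_{kl}$ by $e^{\Delta_l-\Delta_k}$. So, at $\xi'+\theta_1\mathbf e_i+\theta_2\mathbf e_j$ with $\theta_1,\theta_2\in[0,1]$, the new $m\times n$ matrix $R$ is within $3/\Gamma$ in Frobenius norm of the matrix with rows

$$\mathbf e_i\pm e^{\theta_2-\theta_1}\mathbf e_j,\qquad \mathbf e_k\quad(k\in J\setminus\{i\}).$$

These rows are orthogonal and have norm at least 1. The projections onto the two row spaces therefore differ by at most $3/\Gamma$ in operator norm. Thus $|P_{ij}|\ge1/(2\cosh1)-3/\Gamma\ge1/4$. ∎

Fix an optimal pair $(x^*,s^*)$. Write $\xi_j^*=\log x_j^*$ and $\eta_k^*=\log s_k^*$ for the positive coordinates.

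**Lemma 4.7.** *Let $0<\delta\le1$ and $h(\sigma)\ge\delta$. There are indices $i,j,k$ with $x_j^*,s_k^*>0$ such that, at $\sigma$,*

$$|\xi_j-\xi_j^*|\le\log(2n^2/\delta),\qquad|\eta_k-\eta_k^*|\le\log(2n^2/\delta),$$

*and $|P_{il}|\ge\delta/(2n^3)$ for each $l\in\{j,k\}\setminus\{i\}$.*

*Proof.* Put $\bar x=x^*/x$ and $\bar s=s^*/s$. From $(x-x^*)^{\mathsf T}(s-s^*)=0$ we get $\sum_l(\bar x_l+\bar s_l)=n$. So all these coordinates lie in $[0,n]$. Feasibility gives $Q(\mathbf 1-\bar x)=0$ and $P(\mathbf 1-\bar s)=0$, that is, $u=Q\bar x$ and $v=P\bar s$.

Choose $i$ by Lemma 2.1(c). Then some $j$ and $k$ satisfy

$$|Q_{ij}|\,\bar x_j\ge\frac\delta{2n^2},\qquad|P_{ik}|\,\bar s_k\ge\frac\delta{2n^2}.$$

The entries of $P$ and $Q$ have absolute value at most 1, and the claims follow. ∎

We will use the following identities, which come from $\xi+\eta=\sigma\mathbf 1$:

$$\eta_i-\eta_k=\xi_k-\xi_i,\qquad \sigma=\xi_j+\eta_k+(\xi_i-\xi_j)-(\xi_i-\xi_k). \tag{10}$$

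**Proposition 4.8.** *The set $E=\{\sigma:h(\sigma)\ge1/n\}$ has measure $O(n^2m^d\log^3n)$.*

*Proof.* **Step 1: classification.** For $\sigma\in E$, take the lexicographically first triple $(i,j,k)$ satisfying Lemma 4.7 with $\delta=1/n$. This choice is measurable. We have $|\xi_j-\xi_j^*|\le2\ell$ and $|\eta_k-\eta_k^*|\le2\ell$.

Lemma 4.6 applies to $(i,l)$ for each $l\in\{j,k\}\setminus\{i\}$, with $\Gamma=4n^6$. Note that $\log\Gamma+1\le3\ell$ and $3\log\Gamma\le7\ell$.

Let $q(\sigma)$ be the least $q\ge1$ such that $B_q$ contains both $\xi_i-\xi_j$ and $\xi_i-\xi_k$. By Lemma 4.6(a), $q(\sigma)\le m+3$. By (9) and (10), with $q=q(\sigma)$,

$$\xi_i\in\xi_j^*+B_{q+2},\qquad\eta_i\in\eta_k^*+B_{q+2}. \tag{11}$$

If $q(\sigma)\le8$, then $\sigma=\xi_i+\eta_i$ lies in one of at most $n^2$ translates of $B_{20}$. These points have measure $O(n^2\ell)$ by Lemma 4.4.

The other points belong to the sets

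$$E_p=\{\sigma\in E:\ 8p<q(\sigma)\le16p\},\qquad p=1,2,4,\dots,\quad p<(m+3)/8 .$$

There are $O(\log n)$ such sets. It suffices to prove $|E_p|=O(n^2p^d\ell^2)$.

**Step 2: a square for each curved point.** Fix $p$. For $(a,a')\in\mathbf R^2$ with $\sigma=a+a'\in E_p$, define

$$g(a,a')=\int_0^1\varphi_p(\xi_i(\sigma)-a+\theta)\,d\theta,$$

where $i$ is the index chosen for $\sigma$. Set $g=0$ elsewhere. Then

$$\iint g\,da\,da'=|E_p|\,|C_p|. \tag{12}$$

Suppose that $g(a,a')>0$. Choose $l\in\{j,k\}$ with $\xi_i-\xi_l\notin B_{8p}$; in particular $l\ne i$. Take the square of Lemma 4.6(b) for $(i,l)$ and translate it by $-a\mathbf 1$. By (4), we still have $|P_{il}|\ge1/4$ on it. It lies within $7\ell$ of $\xi(\sigma)-a\mathbf 1$ in the maximum norm.

The function $\varphi_p$ vanishes at the $l$-th coordinate of every point of this square. Otherwise, since $g(a,a')>0$, we would have

$$\xi_i-\xi_l\in B_{p+1}-B_{p+1}+[-3\ell,3\ell]\subset B_{2p+5}\subset B_{8p}.$$

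There are two monotone routes along the boundary of the square from its lowest corner to its highest. Only the $d\xi_i$ term of $\omega_p$ contributes to either. By (5), $\partial P_{ii}/\partial\xi_l\ge1/8$ on the square. So the integral of $\omega_p$ along the route that raises coordinate $l$ first exceeds the other by at least $g(a,a')/8$.

**Step 3: joining the squares.** Call a finite sequence $(a_t,a_t')$ a *chain* if

$$a_t-a_{t+1}\ge15\ell\quad\text{and}\quad a'_{t+1}-a'_t\ge15\ell\qquad\text{for all }t .$$

We claim that every chain satisfies

$$\sum_tg(a_t,a_t')\le16\,\varepsilon_p. \tag{13}$$

Discard the points where $g=0$, and put $\zeta^t=\xi(a_t+a_t')-a_t\mathbf 1$. By Lemma 2.1(b), every coordinate of $\zeta^{t+1}-\zeta^t$ is at least

$$\min\{a_t-a_{t+1},\ a'_{t+1}-a'_t\}-\log(2n)\ge14\ell .$$

So the highest corner of each square is coordinatewise at most the lowest corner of the next. Join these corners by segments, and add rays parallel to $\mathbf 1$ at both ends.

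Taking the first route in every square gives one monotone path, and taking the second gives another. Their integrals of $\omega_p$ differ by at least $\frac18\sum_tg(a_t,a_t')$. By Proposition 4.5 they differ by at most $2\varepsilon_p$. This proves (13).

**Step 4: covering by chains.** If $g(a,a')>0$, then $\xi_i-a\in B_{p+2}$. Also $a'=\eta_i+(\xi_i-a)$. By (11),

$$a\in\xi_j^*+B_{17p+4},\qquad a'\in\eta_k^*+B_{17p+4}.$$

Divide each axis into intervals of length $15\ell$. Keep those that meet the projection of $\{g>0\}$ onto that axis. On each axis, the kept intervals lie in at most $n$ translates of $B_{17p+19}\subset B_{36p}$. Since $36p\le5n$, Lemma 4.4 shows that there are $O(np^{d+1})$ of them.

Number the kept intervals on each axis in increasing order. Group their product cells by the sum of the two numbers and the parity of the first. There are $O(np^{d+1})$ groups. Within a group, any choice of one point from each cell forms a chain.

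By (13), the integral of $g$ over a group is at most $(15\ell)^2\cdot16\varepsilon_p$. Now (12) and Lemma 4.4 give

$$|E_p|=O\!\left(\frac{np^{d+1}\cdot\ell^2\cdot np^d\ell}{p^{d+1}\ell}\right)=O(n^2p^d\ell^2).\qquad∎$$

### 4.4 The global theorem

**Theorem 4.9.** (Upper bound) *Fix $d\ge0$ and let $n$ be sufficiently large. Let $A\in\mathcal A_d$ be an $m\times n$ matrix of rank $m$, with arbitrary $\tau\in\mathbf R^d$. For all $b$ and $c$ such that both problems in (1) are strictly feasible,*

$$\max\{I_{\mathcal P},I_{\mathcal D}\}\le I_{PD}=O(n^{5/2}m^d\log^3n).$$

*The implied constant depends only on $d$.*

*Proof.* Assume first that the $\tau_i$ are algebraically independent. By Lemma 2.1(c) and Proposition 4.8, the set $\{h\ge1/n\}$ contributes $O(n^{5/2}m^d\log^3n)$ to $I_{PD}$.

Let $\kappa\ge1$ be an integer, and suppose that $n^{-\kappa-1}\le h(\sigma)<n^{-\kappa}$. By Lemma 4.7, Lemma 4.6(a) and (10), the point $\sigma$ is within $O(\kappa\ell)$ of one of the sets $\xi_j^*+\eta_k^*+S_{2m}-S_{2m}$. All such points are covered by $O(\kappa n^2)$ translates of $B_{2m}$. By Lemma 4.4, the set $\{h<1/n\}$ therefore contributes at most

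$$\sum_{\kappa\ge1}n^{-\kappa/2}\,O(\kappa n^2m^{d+1}\ell)=O(n^{3/2}m^{d+1}\ell).$$

Since $m\le n$, this is within the stated bound.

For general $\tau$, choose algebraically independent tuples $\tau^{(t)}\to\tau$. Consider the problems with matrix $A(\tau^{(t)})$, right-hand side $A(\tau^{(t)})x(1)$ and cost $s(1)$. They are strictly feasible, and they have rank $m$ for large $t$.

Replacing $c$ by $s(1)$ does not change $(x(\nu),s(\nu))$. So, by the implicit function theorem, the central points of these problems converge to the original ones for every $\nu$. Hence their functions $h$ converge pointwise, and Fatou's lemma completes the proof. ∎

Theorems 3.4 and 4.9 together prove (3).

## 5 Concluding discussion

For every fixed number of distinct matrix entries, we determined the worst-case total curvature up to a factor $O(\log^{9/2}n)$. The exponent is $5/2$ for 0-1 matrices and increases by one with each further value. It is the same for the primal, dual and primal-dual integrals. So the inequality $\max\{I_{\mathcal P},I_{\mathcal D}\}\le I_{PD}$ used in [12] loses no power of $n$ in the worst case over these classes.

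Several questions remain. We have not determined the logarithmic factor, or the dependence of the constants on $d$. Our examples have $m$ proportional to $n$, so Theorem 4.9 need not be sharp when $m$ is much smaller than $n$. Finally, the proofs are specific to the logarithmic barrier, whereas the curvature integrals of [12] are defined for every normal barrier.
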